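# Inferring the Welfare of an Estimated Treatment Rule under a Budget Constraint, without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner ranks a population by a local polynomial estimate of the conditional treatment effect and treats a fixed share from the top. Bhattacharya and Dupas obtained root-$n$ inference on the expected welfare of a rule of this kind. They assumed that the regression functions have more derivatives than there are covariates and that the conditional effect has a smooth density. We allow any Hölder exponent $s>0$ and place no condition on the distribution of the conditional effect. We construct an asymptotically normal estimator and asymptotically exact confidence intervals for both the expected and the realized welfare of the rule fitted on the whole sample. The intervals have length of order $n^{-1/2}$ with two or more covariates, and are longer by at most a factor $\sqrt{\log\log n}$ with one. We assume known assignment probabilities, a covariate density bounded above and below, and sub-Gaussian errors obeying a characteristic function bound that admits binary outcomes. The bandwidth must leave polynomially many observations in each window and be no larger in order than the mean-square optimal one.

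## 1 Introduction

A planner who can afford to treat only part of a population will often run an experiment, estimate the conditional average treatment effect (CATE), and treat those with the largest estimates. She then needs to know what this rule will deliver.

Bhattacharya and Dupas (2012, henceforth BD) answered this in their Theorem 2, which gives a root-$n$ normal estimator of the rule's expected welfare $\rho_n$. With $p$ continuous covariates, they require more than $p$ derivatives of the regression functions, a first-stage bias of order $o(n^{-1/2})$, and a three times differentiable density of the CATE. Their proof estimates the first-best welfare $\rho$ and then shows that $\rho-\rho_n=o(n^{-1/2})$.

The last step can fail when the CATE is rough, or when its variation is comparable to the estimation error (Proposition 1). Koch et al. (2026) argue that such weak signals are typical of digital experiments. We therefore estimate $\rho_n$ directly. Under conditions A1–A3 below, our estimator is asymptotically normal for every smoothness $s>0$, even at the mean-square optimal bandwidth. There is no density or margin condition, so the CATE may be constant or nearly so. The rate is $n^{-1/2}$ for $p\ge2$ and at worst $(\log\log n/n)^{1/2}$ for $p=1$. The variance has terms absent from BD's formula, and we estimate them consistently. In return we assume more than BD about the errors, use the known assignment probabilities, and treat only continuous covariates.

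Much subsequent work concerns $\rho$. Luedtke and van der Laan (2016) construct an efficient estimator under a resource constraint. Without a constraint, Chen, Chen and Gao (2025) assume a regular level set, while Whitehouse et al. (2025) allow ties but restrict near ties. Both need first-stage rates faster than $n^{-1/4}$. No root-$n$ interval for $\rho$, however constructed, serves for $\rho_n$ in the cases of Proposition 1.

A second literature evaluates learned rules by cross-validation: see Bayle et al. (2020), Austern and Zhou (2020), Fava (2026), who weakens stability conditions by using locality, and, with a budget, Imai and Li (2023). Its natural target is the average value of the rules fitted on the training folds. Jia, Imai and Li (2024) evaluate the full-sample rule under a stability condition. Gupta, Huang and Rusmevichientong (2021) debias the in-sample value of constrained decisions based on independent Gaussian estimates, at slower than parametric rates.

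The closest work is Chen, Lei, Sudijono, Sun and Xie (2025). They smooth the treatment indicator with a sinc kernel, which leaves its expectation almost unchanged, and that idea is the starting point of our estimator. For independent Gaussian estimates with known variances and fixed thresholds, they show that the minimax rate is slower than parametric by the fourth root of a logarithm. Here the estimates are dependent, the outcomes need not be Gaussian, the variances are unknown, and the budget makes the threshold random. We obtain a limit distribution and confidence intervals, and the overlap between kernel windows removes the logarithm when $p\ge2$.

Section 2 sets up the problem, Section 3 describes the rule and Section 4 defines the estimators. Section 5 states the results and Section 6 concludes. Proofs are in the appendix. Throughout, $H(u):=1(u>0)$, $\Phi$ is the standard normal c.d.f., and $\lesssim$, $\gtrsim$, $\asymp$ hide constant factors.

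## 2 Set-up

**The assignment problem:** We observe $n$ independent copies of $(Y,D,X)$, where the binary treatment $D$ is randomized given $X\in[0,1]^p$. Let $F$ be the law of $X$, and put
$$\pi(x):=\Pr(D=1|X=x),\quad \beta_d(x):=E(Y|X=x,D=d),\quad \beta:=\beta_1-\beta_0,\quad \varepsilon:=Y-\beta_D(X).$$
A rule $q:[0,1]^p\to[0,1]$ has welfare $\int(\beta_0+\beta q)\,dF$ and must satisfy $\int q\,dF=c$. The best rule treats those with $\beta(x)>\gamma$ and randomizes at $\gamma$, where $\gamma:=\inf\{t:\Pr(\beta(X)>t)\le c\}$. Its welfare is $\rho$.

**Maintained conditions:** Fix $\kappa_0>0$ and $C_0<\infty$.

**A1.** $X$ has a density between $1/C_0$ and $C_0$. The function $\pi$ is known. Both $c$ and $\pi(x)$ lie in $[\kappa_0,1-\kappa_0]$.

**A2.** Almost surely, $E(e^{\varepsilon^2/C_0}|X,D)\le2$ and, for all real $\tau$,
$$|E(e^{i\tau\varepsilon}|X,D)|\le\exp\{-\sin^2(\tau/2)/C_0\}.$$

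The last bound keeps the conditional variance away from zero. It holds for binary outcomes with success probabilities bounded away from 0 and 1, and for sub-Gaussian errors with bounded conditional densities. Neither $\pi$, the density of $X$ nor the conditional variance has to be continuous.

## 3 Sample-based rule

Let the kernel $K$ be a polynomial on the unit ball that is positive inside and zero on the sphere, extended by zero outside. The Epanechnikov kernel is an example. Let $\hat\beta_d(x)$ be the local polynomial regression of degree $\ell$ of $Y$ on $X$ in arm $d$, with kernel $K$ and nonrandom bandwidth $\omega$. It is set to zero if the local design matrix is singular, and $\ell=0$ gives the Nadaraya–Watson estimator. Write
$$\hat\beta(x):=\hat\beta_1(x)-\hat\beta_0(x)=\sum_l w_l(x)Y_l,\qquad k:=n\omega^p,\qquad \sigma:=k^{-1/2}.$$
Thus $\sigma$ is the order of the standard error of $\hat\beta(x)$.

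**A3.** For some fixed $s\in(0,\ell+1]$, both $\beta_0$ and $\beta_1$ lie in the Hölder ball of order $s$ and radius $C_0$, and $n^{\kappa_0}\le k\le C_0n^{2s/(2s+p)}$.

The planner uses the empirical success rule of Manski (2004), in the version of BD (Section 3) that meets the budget in the population. That is, she ranks the population by $\hat\beta$ and treats the top share $c$:
$$1(\hat\beta>\gamma^*)\le\hat q\le1(\hat\beta\ge\gamma^*),\qquad \int\hat q\,dF=c,\qquad \gamma^*:=\inf\Big\{t:\int H(\hat\beta-t)\,dF\le c\Big\}.$$
The realized and the expected welfare are
$$W_n:=\int(\beta_0+\beta\hat q)\,dF,\qquad \rho_n:=EW_n .$$
Our estimators use neither $F$ nor $s$.

## 4 Estimation

**Smoothing:** Fix an even $C^\infty$ function $\chi$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. Its inverse Fourier transform $L$ is a flat-top kernel (Politis and Romano, 1999). Put
$$\bar L(u):=\int_{-\infty}^uL,\qquad h:=\sigma/\log n,\qquad G(u):=\bar L(u/h).$$
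BD smooth at a scale much larger than $\sigma$, so they need $\beta(X)$ to have a smooth density. We smooth at a scale below $\sigma$, where sampling noise already makes the law of $\hat\beta(x)$ smooth.

**Welfare:** A subscript $-i$ means that observation $i$ is left out. Define
$$\hat\gamma:=\inf\Big\{t:\frac1n\sum_iH(\hat\beta_{-i}(X_i)-t)\le c\Big\},\qquad \hat B_i:=\hat\beta_{-i}(X_i)-\hat\gamma,\qquad \hat\varepsilon_i:=Y_i-\hat\beta_{D_i,-i}(X_i),$$
$$a_{1i}:=\frac{D_i}{\pi(X_i)},\qquad a_{0i}:=\frac{1-D_i}{1-\pi(X_i)},\qquad a_i:=a_{1i}-a_{0i},\qquad \hat A_i:=a_{0i}+a_iG(\hat B_i).$$
The estimator is
$$\hat\rho:=\frac1n\sum_i\xi_i,\qquad \xi_i:=c\hat\gamma+\hat\beta_{0,-i}(X_i)+\hat B_iG(\hat B_i)+\hat A_i\hat\varepsilon_i. \tag{1}$$

**Variance for realized welfare:** With $\Omega_{ij}:=a_i\hat\varepsilon_i^2w_j(X_i)G'(\hat B_i)$, let
$$\hat V_W:=\frac1n\sum_i(\xi_i-\hat\rho)^2+\frac1n\sum_{i\ne j}\Omega_{ij}\Omega_{ji}. \tag{2}$$
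The second term arises because neighbouring observations influence each other's treatment. It has the form of the second-order Stein formula (Bellec and Zhang, 2021).

**Variance for expected welfare:** Here we must also account for the variation of $W_n$ across samples. Put $M:=(\log\log n)^{1/2}$, $R:=\exp(M^4)$ and
$$\mathcal C(b,b';S):=\frac1{4\pi^2}\iint\chi\Big(\frac{\sigma\tau}M\Big)\chi\Big(\frac{\sigma\tau'}M\Big)e^{i(\tau b+\tau'b')}\,\frac{e^{S\tau\tau'}-1}{\tau\tau'}\,d\tau\,d\tau'.$$
This function will estimate the covariance between the decisions at two points.

For this calculation only, hold out $n_2:=\lceil n\omega^{p/4}\rceil$ observations, indexed by $j$. Compute $\tilde\beta,\tilde w_l,\tilde\gamma,\tilde\varepsilon_l,\tilde A_l$ as above from the remaining ones, indexed by $l$. Let $\tilde B(x):=\tilde\beta(x)-\tilde\gamma$ and
$$\tilde\Psi(x):=G'(\tilde B(x))\sum_l\tilde w_l(x)\tilde\varepsilon_l^2\tilde A_l,\qquad \tilde C(x,x'):=\mathcal C\Big(\tilde B(x),\tilde B(x');\sum_l\tilde w_l(x)\tilde w_l(x')\tilde\varepsilon_l^2\Big),$$
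$$\tilde f:=\frac1{n_2}\sum_jG'(\tilde B(X_j)),\qquad \tilde g:=\frac1{n_2}\sum_j(a_jY_j-\tilde\gamma)G'(\tilde B(X_j)).$$
Let $\tilde\lambda$ be $\tilde\gamma+\tilde g/\max\{\tilde f,1/(R\sigma)\}$, clipped to $\tilde\gamma\pm\sigma\log n$. With $U_j:=a_jY_j-\tilde\lambda$, set
$$\hat V_\rho:=\hat V_W+\frac2{n_2}\sum_jU_j\tilde\Psi(X_j)+\frac n{n_2(n_2-1)}\sum_{j\ne j'}U_jU_{j'}\tilde C(X_j,X_{j'}). \tag{3}$$

## 5 Large sample theory

All results hold along any sequence of distributions, budgets and bandwidths satisfying A1–A3 with fixed constants. They are therefore uniform over that class.

### 5.1 Limit distribution

The appendix constructs two nonrandom numbers, $\gamma_n$ and $\lambda_n$. Essentially, $\gamma_n$ is the $(1-c)$-quantile of $\hat\beta(X)$ when both the sample and $X$ are random. The number $\lambda_n$ is a regularized version of $E\{\beta(X)|\hat\beta(X)=\gamma_n\}$, the shadow price of the budget for the feasible rule. Let $\mathcal D:=(X_i,D_i)_{i\le n}$ and
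$$B_x:=\hat\beta(x)-\gamma_n,\qquad B_i:=\hat\beta_{-i}(X_i)-\gamma_n,\qquad A_i:=a_{0i}+a_iG(B_i).$$
With $\phi:=\beta_0+(\beta-\gamma)_+$ and $\theta:=\beta-\lambda_n$, define
$$S_0:=\frac1{\sqrt n}\sum_i\{\phi(X_i)-E\phi(X)\},\qquad S_1:=\frac1{\sqrt n}\sum_iA_i\varepsilon_i,$$
$$S_2:=\sqrt n\int\theta(x)\{G(B_x)-E[G(B_x)|\mathcal D]\}\,dF(x),$$
and let $V_W:=\mathrm{Var}(S_0+S_1)$ and $V_\rho:=\mathrm{Var}(S_0+S_1+S_2)$.

**Theorem 1.** *Assume A1–A3.*

*(i) We have*
$$\sqrt n(\hat\rho-W_n)=S_0+S_1+o_p(1),\qquad \sqrt n(\hat\rho-\rho_n)=S_0+S_1+S_2+o_p(1),$$
*and both $\sqrt{n/V_W}\,(\hat\rho-W_n)$ and $\sqrt{n/V_\rho}\,(\hat\rho-\rho_n)$ converge in distribution to $N(0,1)$.*

*(ii) $V_W$ and $V_\rho$ are bounded away from zero for large $n$. They are $O(1)$ if $p\ge2$ and $O(\log\log n)$ if $p=1$.*

*(iii) Suppose also that $\Pr(|\beta(X)-\gamma|\le u)\le C_0u^\alpha$ for some fixed $\alpha>0$ and all $u>0$. Then, for every $p\ge1$, both variances are $O(1)$ and both expansions reduce to*
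$$\frac1{\sqrt n}\sum_i\big[\phi(X_i)-E\phi(X)+\{a_{0i}+a_iH(\beta(X_i)-\gamma)\}\varepsilon_i\big]+o_p(1).$$

Proof. Appendix. ■

Part (iii) is the linear representation of BD's Theorem 2, including the term $\beta_1(X_i)-E\beta_1(X)$ that appears in their proof. Here it holds for every $s>0$ and every $\alpha>0$.

### 5.2 Confidence intervals

**Theorem 2.** *Under A1–A3, $\hat V_W-V_W=o_p(1)$ and $\hat V_\rho-V_\rho=o_p(1)$. Hence, for every $z>0$, the intervals $\hat\rho\pm z(\hat V_W/n)^{1/2}$ and $\hat\rho\pm z(\hat V_\rho/n)^{1/2}$ cover $W_n$ and $\rho_n$, respectively, with probability tending to $2\Phi(z)-1$.*

Proof. Appendix. ■

**The dual problem:** Suppose some budget in $[\kappa_0,1-\kappa_0]$ gives expected welfare $b$. The set of budgets whose interval for $\rho_n$ contains $b$ covers that budget with the same limiting probability.

### 5.3 Comparison with first-best welfare

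**Proposition 1.** *Assume A1–A3.*

*(a) If $\beta(X)$ has a density bounded away from zero and infinity in a fixed neighbourhood of $\gamma$, then $k^{-1}-o(n^{-1/2})\lesssim\rho-\rho_n\lesssim k^{-1}\log^2n$.*

*(b) If $X$ is uniform and $\beta(x)=b+\sigma x_1$ for a constant $b$, then $\rho-\rho_n\gtrsim\sigma$.*

Proof. Appendix. ■

So $\sqrt n(\rho-\rho_n)\to\infty$ in case (a) whenever $s<p/2$, and in case (b) at every smoothness. In case (a) with $s>p/2$ and $k\asymp n^{2s/(2s+p)}$, the gap is negligible and our intervals also cover $\rho$.

## 6 Conclusion

Under A1–A3, the welfare of a budget-constrained local polynomial rule admits normal inference even when the rule is far from first best on the root-$n$ scale. We have not determined whether the factor $\log\log n$ is needed when $p=1$. Data-driven bandwidths and heavy-tailed errors are not covered. Our proof gives only a very slow rate for $\hat V_\rho$, whose finite-sample behaviour remains to be studied.

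## 7 Appendix

### 7.1 Conventions

The following symbols may change value from line to line:

- $C$ and $\kappa$ are positive constants;
- $\Lambda$ is a bound of the form $C(\log n)^C$;
- $\iota$ is a nonrandom sequence that is $O((\log n)^{-j})$ for every $j$.

Thus $n^{-\kappa}$, $1/R$, $\Lambda\iota$ and $\sqrt\iota$ are all of type $\iota$, while $R=n^{o(1)}$. We write $O(n^{-\infty})$ for a term that is $O(n^{-j})$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\infty})$.

Put $m:=\omega^{-p}$ and $v_l:=E(\varepsilon_l^2|X_l,D_l)\asymp1$. Then $\sigma^2/m=1/n$, and A3 gives $\sigma+1/m\le n^{-\kappa}$ and $\omega^s\lesssim\sigma$. Partition $[0,1]^p$ into $\asymp m$ equal cubes of side $\asymp\omega$. A variable attached to a cube or a point is *local* if it depends only on the observations whose covariates lie within $C\omega$ of it.

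**Two reductions.** First, set $\varepsilon$ to zero when $|\varepsilon|>\log n$, and restore its zero mean by moving conditional probability $O(n^{-\infty})$ to $\pm1$. The sample is unchanged w.o.p.

Second, let $r$ be the vector of monomials of degree at most $\ell$, and let $u_l:=(X_l-x)/\omega$. Then $\hat\beta_d(x)$ is the first coordinate of $\hat\Gamma_d^{-1}\hat\mu_d$, where
$$\hat\Gamma_d:=\frac1k\sum_{l:D_l=d}K(u_l)r(u_l)r(u_l)',\qquad \hat\mu_d:=\frac1k\sum_{l:D_l=d}K(u_l)r(u_l)Y_l .$$
Let $\Gamma_d,\mu_d$ be their means. The eigenvalues of $\Gamma_d$ are $\asymp1$ by A1. The first coordinate $\bar\beta_d(x)$ of $\Gamma_d^{-1}\mu_d$ equals $\beta_d(x)+O(\sigma)$, because the Taylor polynomial of $\beta_d$ is reproduced exactly.

Replace $(\hat\Gamma_d,\hat\mu_d)$ by its projection on the ball of radius $\sigma\log n$ about $(\Gamma_d,\mu_d)$, and do the same when one or two observations are deleted. By Bernstein's inequality on a polynomial net of points $x$, w.o.p. this changes nothing at any $x$.

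The two reductions alter $\rho_n$, $V_W$ and $V_\rho$ by $O(n^{-\infty})$. After them, with $\delta:=C\sigma\log n$, we have surely
$$|\hat\beta_d(x)-\beta_d(x)|\le\delta/2,\quad\text{and changing or deleting one observation moves }\hat\beta_d(x)\text{ by at most }\Lambda/k. \tag{4}$$
Moreover $\hat\beta_d(x)$ is local.

**Good designs.** By the same argument and Markov's inequality, w.o.p. $\mathcal D$ has the following properties, uniformly in $x$.

- Each cube contains $O(k)$ points, and given $\mathcal D$ the projection is inactive w.o.p.
- The weights satisfy $|w_l(x)|\lesssim1/k$ and $\sum_lw_l(x)=0$. Deleting an observation changes each remaining weight by $O(k^{-2})$.
- With $\bar\beta:=\bar\beta_1-\bar\beta_0$, we have $\sum_lw_l(x)\beta_{D_l}(X_l)=\bar\beta(x)+O(\Lambda\sigma^2)$. To see this, subtract the Taylor polynomials, which leaves summands of order $\sigma/k$.
- With $\Sigma(x,x'):=\sum_lv_lw_l(x)w_l(x')$, we have $\Sigma(x,x)=\varsigma^2(x)\{1+O(\Lambda\sigma)\}$ for a nonrandom $\varsigma(x)\asymp\sigma$.

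We call such designs *good*. Below we add finitely many further requirements, each of which holds w.o.p.

**A pointwise bound.** For $M\le T\le\log n$ put $G_T(u):=\bar L(Tu/\sigma)$, so that $G=G_{\log n}$. Suppose $|b-\beta(x)|+|\lambda-t|\le\Lambda\sigma$. Since $L$ is a Schwartz function,
$$\Big|\partial_b^j\big[(\beta(x)-\lambda)\{G_T(b-t)-H(\beta(x)-t)\}\big]\Big|\le\Lambda\sigma^{1-j},\qquad j=0,1,2,3. \tag{5}$$
Indeed, either $|\beta(x)-t|\le2\Lambda\sigma$, or $b-t$ has the same sign and order as $\beta(x)-t$.

### 7.2 Lemmas

**Lemma 1.** *In (a) and (b), $g_1,\dots,g_{n'}$ are functions of $n'\ge2$ independent variables, $E_j$ integrates out the $j$th variable, and $E_ig_i=0$.*

*(a) $E(\sum_ig_i)^2\le\sum_iEg_i^2+\sum_{i\ne j}E(g_i-E_jg_i)^2$.*

*(b) Suppose $|g_i|\le b_1$, and changing any one variable other than the $i$th moves $g_i$ by at most $b_2$. Then $\|\sum_ig_i\|_{L^j}\lesssim jn'b_2\log n'+b_1\sqrt{jn'}$ for $j\ge2$.*

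*(c) For local variables $\psi_Q$ indexed by the cubes, $\mathrm{Var}\sum_Q\psi_Q\lesssim\sum_Q\mathrm{Var}\,\psi_Q$. Hence, for local $\psi(x)$,*
$$\mathrm{Var}\int\psi\,dF\lesssim m^{-1}\int\mathrm{Var}\,\psi(x)\,dF(x).$$
*Both bounds also hold conditionally on $\mathcal D$.*

Proof. Part (a) is the classical leave-one-out argument (cf. Devroye and Wagner, 1979). For $i\ne j$ we have $Eg_ig_j=E(g_i-E_jg_i)(g_j-E_ig_j)$, and Cauchy–Schwarz applies. Part (b) follows from Theorem 4 of Bousquet, Klochkov and Zhivotovskiy (2020).

For (c), split the cubes into $O(1)$ classes within which the neighbourhoods $Q^+$ are disjoint. Given $\mathcal D$, the variables in a class are independent, which proves the conditional claim.

For the unconditional claim, let $\Pi_Q$ be conditional expectation for one observation that is revealed only if $X\in Q^+$. For a centred function $u$ of one observation,
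$$E(\Pi_Qu)^2=Eu^21_{Q^+}+\frac{(Eu1_{Q^+})^2}{1-F(Q^+)}\le2Eu^21_{Q^+}.$$
So within a class, $\sum_Q\Pi_Q\le2\,\mathrm{Id}$ on centred functions. Let $\mathcal F_Q$ be generated by the observations falling in $Q^+$. Conditioning on $\mathcal F_Q$ acts on a Hoeffding component of order $j$ as $\Pi_Q^{\otimes j}\le\Pi_Q\otimes\mathrm{Id}^{\otimes(j-1)}$. Therefore $\sum_QE\{E(Z|\mathcal F_Q)\}^2\le2EZ^2$ for every centred statistic $Z$. Take $Z=\sum_Q(\psi_Q-E\psi_Q)$ and apply Cauchy–Schwarz to $EZ^2=\sum_Q\mathrm{Cov}\{\psi_Q,E(Z|\mathcal F_Q)\}$. ■

Let $\nu_x$ be the law $N(\bar\beta(x),\varsigma^2(x))$, let $f_x$ be its density, and put $\nu:=\int\nu_x\,dF(x)$.

**Lemma 2.** *On good designs, uniformly in $x$ and $t$,*

*(a) $|\Pr(\hat\beta(x)\le t|\mathcal D)-\nu_x(-\infty,t]|\le\Lambda\sigma$;*

*(b) $|E\{(G-H)(\hat\beta(x)-t)|\mathcal D\}|\le n^{-2}$.*

*Both bounds also hold unconditionally, and (a) holds after deleting one or two observations.*

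Proof. Part (a) is the Berry–Esseen theorem, with (4) for the deletions.

For (b), note that on treated observations $\tau w_l(x)=y'r(u_l)K(u_l)$ for a vector $y$ with $|y|\asymp|\tau|/k$. We claim that w.o.p.
$$\sum_lD_l\sin^2\{y'r(u_l)K(u_l)/2\}\gtrsim k\min(|y|^2,1)\quad\text{for all }x\text{ and all }|y|\le n^4. \tag{6}$$
For $|y|$ below a small constant, this holds because the Gram matrix formed with $K^2$ has eigenvalues $\asymp1$.

For larger $y$, the mean of the sum is $\gtrsim k\int_{Q_0}\sin^2(y'rK/2)$, where $Q_0$ is one of $2^p$ fixed cubes inside the unit ball, one in each orthant. The polynomial $y'rK$ is nonzero and vanishes on the sphere, so it is not constant. The integral is thus positive and continuous in $y\ne0$. It tends to $|Q_0|/2$ as $|y|\to\infty$, by the bound $|\int_{Q_0}e^{iP}|\lesssim\|P\|^{-1/d}$. Here $P$ is a real polynomial of degree at most $d$ and $\|P\|$ is the sum of the moduli of its nonconstant coefficients (Stein and Wainger, 2001, Proposition 2.1). So the mean is $\gtrsim k$, and Chernoff's inequality on a polynomial net of $(x,y)$ gives (6).

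By A2 and (6), the conditional characteristic function $\varphi$ of $\hat\beta(x)$ is $O(n^{-\infty})$ for $1/h\le|\tau|\le n^4$. The signed distribution function $1-E\{G(\hat\beta(x)-t)|\mathcal D\}$ has transform $\varphi(\tau)\chi(h\tau)$ and derivative $O(1/h)$. Esseen's inequality (Feller, 1971, XVI.3, Lemma 2) bounds the quantity in (b) by
$$C\int_{-n^4}^{n^4}\frac{|\varphi(\tau)|\,|1-\chi(h\tau)|}{|\tau|}\,d\tau+\frac C{hn^4}=o(n^{-2}).\qquad■$$

We record two consequences. Let $\psi$ be bounded by a power of $n$, with supremum and total variation at most $b$ on $[\beta(x)-\delta,\beta(x)+\delta]$. Integration by parts gives, on good designs,
$$E\{\psi(\hat\beta(x))|\mathcal D\}=\int\psi\,d\nu_x+O(\Lambda\sigma b)+O(n^{-\infty}). \tag{7}$$
Also, Fourier inversion gives $G'*f_x=f_x+O(n^{-\infty})$. So (7) yields $EG'(\hat\beta(x)-u)=f_x(u)+O(\Lambda)$, and Lemma 2(b) yields
$$\Pr(t<\hat\beta(x)\le t')=\int_t^{t'}\{f_x(u)+O(\Lambda)\}\,du+O(n^{-2}). \tag{8}$$

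Call a Lipschitz function $\psi$ *tame* if $|\psi|+\sigma|\psi'|\le\Lambda$ and $\psi$ is within $\iota$ of a constant on each half-line $\pm u\ge\sigma(\log n)^{1/4}$. The functions $G$, $\sigma G'$ and $u(G-H)(u)/\sigma$ are tame.

**Lemma 3.** *Let $I$ be a closed interval with $\nu(I)\le n^{-\kappa_1}$ for a fixed $\kappa_1>0$, and let $I^+$ be its $\sigma(\log n)^{1/4}$-neighbourhood. Then either (i) $|I|\le\sigma n^{-\kappa}$ or (ii) $\nu(I^+)\le n^{-\kappa}$. Put $I':=I$ in case (i) and $I':=I^+$ otherwise. If $\psi$ is tame or $\psi=H$, then for every $b$,*
$$\sup_{t,t'\in I}|\psi(b-t)-\psi(b-t')|\le\iota+\Lambda1(b\in I').$$

Proof. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives $\nu_x(I+u\sigma)\le e^{Cu^2}\nu_x(I)^{1/2}$. By Jensen's inequality the same holds for $\nu$. If $|I|>\sigma n^{-\kappa_1/4}$, then $\Lambda n^{\kappa_1/4}$ translates with $|u|\le(\log n)^{1/4}$ cover $I^+$, which gives (ii). The last claim follows from the derivative bound in case (i), and from the behaviour on the half-lines in case (ii). ■

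Next let $N(t):=\int H(\hat\beta-t)\,dF$, $\bar N:=EN$ and $\hat N(t):=n^{-1}\sum_iH(\hat\beta_{-i}(X_i)-t)$. Put $\eta:=m^{-1/2}/R$, $J:=\lceil R^2\rceil$ and
$$t_j:=\inf\{t:\bar N(t)\le c-j\eta\}\quad(|j|\le J),\qquad \gamma_n:=t_0,\qquad I:=[t_{-J},t_J].$$
Lemma 2 gives $\bar N(t_j)=c-j\eta+O(n^{-2})$ and $\nu(I)\le n^{-\kappa}$. By (4), both $\gamma_n$ and $\gamma^*$ lie within $\delta$ of $\gamma$.

**Lemma 4.** *On an event $\mathcal E$ of probability $1-\iota$, both $\gamma^*$ and $\hat\gamma$ lie in $(t_{-J},t_J]$, $N(t_j)-N(t_{j+1})\le3\eta$ for all $j$, and $|N(\hat\gamma)-c|\le4\eta$.*

Proof. Lemma 1(c) gives $\mathrm{Var}\,N(t_0)\lesssim1/m$ and $\mathrm{Var}\{N(t_j)-N(t_0)\}\lesssim J\eta/m\le n^{-\kappa}/m$.

Now apply Lemma 1(a) to $g_i=H(\hat\beta_{-i}(X_i)-t)-\int H(\hat\beta_{-i}-t)\,dF$. Deleting a further observation $l$ changes the indicator at $x$ only if $|X_l-x|\le\omega$ and $|\hat\beta_{-i,-l}(x)-t|\le\Lambda/k$. These events are independent, with probabilities $O(1/m)$ and at most $\Lambda\sigma$. Restoring observation $i$ changes the integral by $O(1/m)$. Therefore
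$$E\{\hat N(t)-N(t)\}^2\lesssim n^{-1}+\Lambda\sigma/m+m^{-2}\le n^{-\kappa}/m.$$

By Chebyshev's inequality and a union bound, with probability $1-\iota$ we have, for all $|j|\le J$,
$$|N(t_0)-c|\le J\eta/2,\qquad|N(t_j)-N(t_0)+j\eta|\le\eta,\qquad|\hat N(t_j)-N(t_j)|\le\eta.$$
The first two claims follow. For the third, if $t_j<\hat\gamma\le t_{j+1}$ then $\hat N(t_j)>c\ge\hat N(t_{j+1})$, and $N$ is monotone. ■

Now define
$$\bar f:=\int f_x(\gamma_n)\,dF,\qquad \bar g:=\int(\beta(x)-\gamma_n)f_x(\gamma_n)\,dF,\qquad \lambda_n:=\gamma_n+\frac{\bar g}{\max\{\bar f,1/(R\sigma)\}}.$$

**Lemma 5.** *We have $|\lambda_n-\gamma_n|\lesssim\sigma M^2$ and, for $M\le T\le\log n$,*
$$\int\theta^2\,\mathrm{Var}\,H(B_x)\,dF\lesssim\sigma^2,\qquad\int\theta^2E(G_T-H)^2(B_x)\,dF\lesssim\sigma^2/T.$$
*The same bounds hold with $\beta-\gamma_n$ in place of $\theta$.*

Proof. Put $z_x:=(\bar\beta(x)-\gamma_n)/\varsigma(x)$, $y:=\max(\sigma\bar f,1/R)$ and $\zeta:=|\lambda_n-\gamma_n|/\sigma=|\bar g|/y$. Since $\sigma\bar f\asymp\int e^{-z_x^2/2}dF$, for every $u\ge1$ we have
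$$|\bar g|\lesssim\int(1+|z_x|)e^{-z_x^2/2}\,dF\lesssim uy+e^{-u^2/4}.$$
Taking $u^2=4\log(3+1/y)$ gives $\zeta^2\lesssim\log(3+1/y)$. Hence $\zeta^2\lesssim M^4$ and $\zeta^2\int e^{-z_x^2/4}dF\lesssim\zeta^2\sqrt y\lesssim1$.

By (5) and (7), we may compute both integrals as if $\hat\beta(x)\sim\nu_x$, at a cost of $\Lambda\sigma^3$. Then $\mathrm{Var}\,H(B_x)\le e^{-z_x^2/2}$. Using $(G_T-H)^2(u)\lesssim(1+T|u|/\sigma)^{-7}$ and splitting at $|B_x|=\varsigma(x)$, we also get
$$E(G_T-H)^2(B_x)\lesssim T^{-1}e^{-z_x^2/4}+T^{-5}(1+z_x^2)^{-1}.$$
Both $\theta^2$ and $(\beta-\gamma_n)^2$ are $\lesssim\sigma^2(1+z_x^2+\zeta^2)$. Multiplying and integrating proves the lemma. ■

**Lemma 6.** *On good designs, if $x$ and $x'$ are at least $\omega$ from the boundary and $1/\log n\le|x-x'|/\omega\le1$, then*
$$\min_b\sum_lv_l\{w_l(x)-bw_l(x')\}^2\gtrsim\sigma^2|x-x'|^2/\omega^2.$$

Proof. Let $P$ be the first coordinate of $\Gamma_1^{-1}r$ at $x$. On treated observations, $kw_l(x)=(PK)(u_l)+O(\Lambda\sigma)$. The polynomial $P$ has bounded coefficients, and there is a function $\mu\asymp1$ such that
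$$\int PK\mu\,\Psi=\Psi(0)\quad\text{for every polynomial }\Psi\text{ of degree at most }\ell. \tag{9}$$
The minimizing $b$ is bounded. Put $z:=(x'-x)/\omega$. By Bernstein's inequality, the treated part of the sum is at least $C^{-1}\sigma^2\|PK-P^*K(\cdot-z)\|_2^2-\Lambda\sigma^3$ for some polynomial $P^*$ of degree at most $\ell$. It suffices to show that this norm is $\gtrsim|z|$.

Suppose instead that it is $o(|z|)$ along a sequence of choices of $(P,P^*,\mu,z)$. Pass to a subsequence along which $P$, $z$ and $e:=z/|z|$ converge and $\mu$ converges weakly. The limit satisfies (9), so $P\ne0$.

If the limit of $z$ is nonzero, then $PK$ vanishes on the part of the unit ball outside the shifted ball. This forces $P=0$, a contradiction.

If $z\to0$, then $P^*\to P$, and dividing by $|z|$ gives $P\,\partial_eK=P^\dagger K$ for some polynomial $P^\dagger$. Along any chord in direction $e$, the ratio $\partial_eK/K$ is unbounded at both ends. So $P$ vanishes on the sphere, and $P=(1-|u|^2)P_1$ for a polynomial $P_1$. Taking $\Psi=|u|^2P_1$ in (9) gives $\int(1-|u|^2)|u|^2P_1^2K\mu=0$. Again $P=0$, a contradiction. ■

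### 7.3 Proofs of theorems

**Theorem 1**

Proof. **Step 1 (realized welfare).** Since $\int\hat q\,dF=c$,
$$W_n=E\beta_0(X)+\lambda_nc+\int\theta H(B_x)\,dF+\mathcal R,\qquad\mathcal R:=\int\theta\{\hat q-H(B_x)\}\,dF.$$
We show that $E|\mathcal R|\le\iota n^{-1/2}$. The term in braces has constant sign and vanishes unless $|\beta(x)-\gamma_n|\le3\delta$. So $|\mathcal R|\le\Lambda\sigma|N(\gamma_n)-c|$, and Lemmas 1(c) and 2(a) give
$$E\mathcal R^2\le\Lambda(\sigma\bar f+\sigma)/n. \tag{10}$$
This suffices if $\sigma\bar f\le1/R$.

Otherwise $\int\theta f_x(\gamma_n)\,dF=0$, by the definition of $\lambda_n$. For $|u-\gamma_n|\le4R^2n^{-1/2}$, the integrand in (8) is $f_x(\gamma_n)+O(n^{-\kappa}/\sigma)$. Hence $\bar N$ moves by at least $2Rm^{-1/2}$ on each half of this range, so the range contains $I$. Put
$$\mathcal R_j:=\int\theta\{H(\hat\beta-t_j)-H(B_x)\}\,dF.$$
Only points with $|\beta(x)-\gamma_n|\le2\delta$ contribute, and $f_x(\gamma_n)=O(n^{-\infty})$ elsewhere. By (8),
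$$E\mathcal R_j=(\gamma_n-t_j)\int\theta f_x(\gamma_n)\,dF+O(n^{-1/2-\kappa})=O(n^{-1/2-\kappa}).$$
Lemma 1(c) gives $\mathrm{Var}\,\mathcal R_j\le\Lambda J\eta/n\le n^{-1-\kappa}$. Thus $E\max_j|\mathcal R_j|\le\iota n^{-1/2}$. On $\mathcal E$, choose $j$ with $t_j<\gamma^*\le t_{j+1}$. Then $|\mathcal R-\mathcal R_j|\le\Lambda\sigma\eta=\iota n^{-1/2}$. Off $\mathcal E$, use (10) and Cauchy–Schwarz. This proves the bound on $E|\mathcal R|$.

It follows that
$$\rho_n=\int\{\beta_0+\beta\Pr(B_x>0)\}\,dF+o(n^{-1/2}) \tag{11}$$
and that $W_n-\rho_n=\int\theta\{H(B_x)-EH(B_x)\}\,dF+o_p(n^{-1/2})$. By Lemmas 1(c) and 5, we may replace $H$ by $G$ in the latter. By (5) and (7), the local variable $\theta(x)E\{G(B_x)|\mathcal D\}$ has variance at most $\Lambda\sigma^4$, so we may also centre conditionally on $\mathcal D$. Hence
$$\sqrt n(W_n-\rho_n)=S_2+o_p(1),\qquad\mathrm{Var}\,S_2\lesssim1, \tag{12}$$
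where the variance bound again uses Lemmas 1(c) and 5.

**Step 2 (expansion of the estimator).** Let $\hat\rho(t)$ and $A_i(t)$ denote $\hat\rho$ and $\hat A_i$ with $t$ in place of $\hat\gamma$. For $b=(b_0,b_1)$, write $G^t:=G(b_1-b_0-t)$ and
$$\psi_t(X,D;b):=(\beta-t)\{G^t-H(\beta-t)\}+(1-a_1)(b_1-\beta_1)G^t+(1-a_0)(b_0-\beta_0)(1-G^t).$$
The $i$th summand of $\hat\rho(t)$ equals $ct+\beta_0+(\beta-t)_++A_i(t)\varepsilon_i+\psi_t$, evaluated at observation $i$ and at $b_d=\hat\beta_{d,-i}(X_i)$.

Let $Z(t):=\sum_i(\psi_t-E_i\psi_t)$. By (4) and (5), $\psi_t$ is bounded by $\Lambda\sigma$, its first derivatives in $b$ and $t$ by $\Lambda$, and its mixed derivatives by $\Lambda/\sigma$. Lemma 1(a) gives
$$EZ(t)^2\le\Lambda\Big(n\sigma^2+\frac{n^2}{mk^2}\Big)\le\Lambda n\sigma^2,\qquad EZ'(t)^2\le\Lambda n.$$
On a bounded interval, $\sup Z^2\lesssim\int(Z^2+|ZZ'|)$. So $E\sup_{|t|\le C}Z(t)^2\le\Lambda n\sigma=o(n)$.

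The last two terms of $\psi_t$ vanish under $E_i$. In the integral of the first term, replacing $\hat\beta_{-i}$ by $\hat\beta$ costs at most $\Lambda/(km)=\Lambda/n$. Let $F_n$ be the empirical law of $X$. Uniformly in $|t|\le C$, we obtain
$$\hat\rho(t)=\mathcal W(t)+\int\{\beta_0+(\beta-t)_+\}\,d(F_n-F)+\Xi(t)+o_p(n^{-1/2}), \tag{13}$$
where
$$\mathcal W(t):=ct+\int\{\beta_0+(\beta-t)H(\hat\beta-t)\}\,dF,$$
$$\Xi(t):=\frac1n\sum_iA_i(t)\varepsilon_i+\int(\beta-t)(G-H)(\hat\beta-t)\,dF.$$

**Step 3 (the term $\Xi$).** Fix $t\in I$ and a good design, and split $\Xi(t)-\Xi(\gamma_n)$ over the cubes. Its conditional mean is $O(n^{-2})$ by Lemma 2(b).

Apply Lemma 1(b) with $n'\lesssim k$, $b_1=\Lambda$ and $b_2=\Lambda\sigma$, and bound the integrand by $\Lambda\sigma$. This shows that each cube's contribution has conditional $L^j$ norm at most $j\Lambda(nm)^{-1/2}$.

For the variances, put $b_i:=\hat\beta_{-i}(X_i)$. Changing one neighbouring error moves $G(b_i-t)-G(b_i-\gamma_n)$ by at most
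$$\Lambda k^{-1}\{|G'(b_i-t)-G'(b_i-\gamma_n)|+1\}.$$
The integrand in $\Xi$ equals $(\beta-\hat\beta)(G-H)(u)+u(G-H)(u)$ at $u=\hat\beta-t$. By Lemmas 1(a), 2(a) and 3, the conditional variances therefore sum to at most
$$\frac1n\Big\{\iota+\Lambda\int\nu_x(I')\,d(F_n+F)(x)\Big\}.$$
By Hoeffding's inequality, this is at most $\iota/n$ w.o.p.

Truncate the contributions at $\Lambda(nm)^{-1/2}$ and apply Bernstein's inequality within each class of independent cubes. We get $|\Xi(t)-\Xi(\gamma_n)|\le\iota n^{-1/2}$ w.o.p., simultaneously on a grid in $I$ of mesh $n^{-3}$.

Between grid points, $\Xi$ moves by at most $n^{-2}+\Lambda\sigma\{N(t)-N(t+n^{-3})\}$. The difference in braces has conditional mean $O(n^{-2})$ by Lemma 2(b), so by Bernstein's inequality it is at most $\Lambda/m$ w.o.p. The bound thus holds on all of $I$.

Finally, the integral in $\Xi(\gamma_n)$ has mean $O(n^{-2})$ and, by Lemmas 1(c) and 5, variance $O(1/(n\log n))$. By Lemma 4,
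$$\sqrt n\,\Xi(\hat\gamma)=S_1+o_p(1). \tag{14}$$

**Step 4 (the other terms).** Let $\gamma^\circ:=\inf\{t:F_n(\beta>t)\le c\}$ and $\delta_1:=n^{-1/2}\log n$. By (4), $|\hat\gamma-\gamma^\circ|\le\delta$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, w.o.p.
$$F(\beta>\gamma^\circ)\le c+\delta_1,\qquad F(\beta\ge\gamma^\circ)\ge c-\delta_1. \tag{15}$$
So $\beta(X)$ lies strictly between $\gamma$ and $\gamma^\circ$ with probability at most $\delta_1$. The midpoint of that interval is a value of $\beta$. By Hölder continuity and A1, the same probability is therefore $\gtrsim|\gamma-\gamma^\circ|^{p/\min(s,1)}$. Hence $|\hat\gamma-\gamma|\le n^{-\kappa}$ w.o.p. By DKW again, the second term of (13) at $t=\hat\gamma$ is $n^{-1/2}\{S_0+o_p(1)\}$.

Next,
$$\mathcal W(\hat\gamma)-W_n=\int(\beta-\hat\gamma)\{H(\hat\beta-\hat\gamma)-\hat q\}\,dF.$$
The term in braces has constant sign, and w.o.p. $|\beta-\hat\gamma|\le n^{-\kappa}$ on its support. Consider three regions.

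- Where $|\beta-\hat\gamma|\le4\delta$, Lemma 4 bounds the contribution by $16\delta\eta=\iota n^{-1/2}$.
- If $\hat q>0$ somewhere in $\{\beta<\hat\gamma-4\delta\}$, then $\gamma^*<\gamma^\circ-2\delta$, so $\hat q=1$ on $\{\beta\ge\gamma^\circ\}$. By (15), the treated mass in the region is at most $\delta_1$.
- If $\hat q<1$ somewhere in $\{\beta>\hat\gamma+4\delta\}$, then likewise $\hat q=0$ on $\{\beta\le\gamma^\circ\}$. By (15), the untreated mass in the region is at most $\delta_1$.

The last two regions contribute at most $2n^{-\kappa}\delta_1$. So $\mathcal W(\hat\gamma)=W_n+o_p(n^{-1/2})$. With (12)–(14), this proves both expansions in (i).

**Step 5 (variances).** Work on a good design, and let $E_l$ now integrate out $\varepsilon_l$. For $i\ne j$, the factor $A_i$ is free of $\varepsilon_i$ and $A_j$ is free of $\varepsilon_j$, so
$$E_iE_j(A_i\varepsilon_iA_j\varepsilon_j)=E_j(A_i\varepsilon_j)\,E_i(A_j\varepsilon_i).$$
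Taylor's formula and (5) give, w.o.p.,
$$E_j(A_i\varepsilon_j)=a_iv_jw_j(X_i)G'(B_i)+O(\Lambda/k),$$
$$E_l\{\theta G(B_x)\varepsilon_l\}=v_lw_l(x)\theta G'(B_x)+O(\Lambda\sigma/k).$$
Only $O(k)$ indices $j$ or $l$ contribute. Therefore
$$\mathrm{Var}\,S_1=EA_1^2\varepsilon_1^2+\frac1nE\sum_{i\ne j}a_ia_jv_iv_jw_j(X_i)w_i(X_j)G'(B_i)G'(B_j)+o(1), \tag{16}$$
$$\mathrm{Cov}(S_1,S_2)=E\int\theta G'(B_x)\sum_lw_l(x)v_lA_l\,dF+o(1). \tag{17}$$

For the lower bound, let $Z:=n^{-1/2}\sum_l\varepsilon_l/v_l$, which has bounded variance. We have $\mathrm{Cov}(S_1,Z)=EA_1=1$. Also $\mathrm{Cov}(S_2,Z)=o(1)$, because $\sum_lw_l(x)=0$. By Cauchy–Schwarz, $\mathrm{Var}\,S_1$ and $\mathrm{Var}(S_1+S_2)$ are $\gtrsim1$. The term $S_0$ is uncorrelated with $S_1$ and $S_2$.

For the upper bound, use (4) to replace $B_i,B_j$ by their full-sample versions. Then replace the errors one at a time by Gaussian errors with the same variances (Lindeberg's method). Since $\sum_l|w_l|^3\lesssim\sigma^4$, this changes $E\{G'(B_i)G'(B_j)|\mathcal D\}$ by at most $\Lambda/\sigma$.

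For the Gaussian pair, condition on $B_j$ and use $\|G'\|_1\lesssim1$, $\|G'\|_\infty\lesssim1/h$ and Lemma 6. For $|X_i-X_j|\le\omega$, we get
$$|E\{G'(B_i)G'(B_j)|\mathcal D\}|\lesssim\sigma^{-2}\min\{\log n,\ \omega/|X_i-X_j|\}$$
away from the boundary, and the bound $\sigma^{-2}\log n$ everywhere. The middle term of (16) is therefore
$$\lesssim\omega\log n+\int_{|z|\le1}\min(\log n,1/|z|)\,dz.$$
This is $O(1)$ for $p\ge2$ and $O(\log\log n)$ for $p=1$. (The integral is familiar from the theory of Gaussian local times; see Geman and Horowitz, 1980.) With (12), this proves (ii).

**Step 6 (normality).** Let $S$ be $S_1$ or $S_1+S_2$. Given a good design, $S$ is a sum of $O(m)$ centred terms whose dependency graph has bounded degree. By Lemma 1(b) and (5), each term has third absolute moment at most $\Lambda m^{-3/2}$.

The conditional variance of $S$ is a sum of local functions of $\mathcal D$. Each is at most $\Lambda/m$ on good designs and is always bounded by a power of $n$. By Lemma 1(c), the conditional variance equals $\mathrm{Var}\,S+o_p(1)$.

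Theorem 2.7 of Chen and Shao (2004) applies to a standardized sum over a dependency graph of degree $d$. It bounds the Kolmogorov distance from $N(0,1)$ by $75d^{10}$ times the number of terms times the largest third absolute moment. Here the bound is $\Lambda m^{-1/2}$. So, uniformly in $y$,
$$\Pr(S_0+S\le y)=E\,\Phi\{(y-S_0)/\sqrt{\mathrm{Var}\,S}\}+o(1).$$
The variable $S_0$ is a normalized sum of bounded i.i.d. terms, and the function applied to it has bounded derivatives. It may thus be replaced by a Gaussian variable with the same variance. This completes (i).

**Step 7 (margin condition).** If $|\beta(x)-\gamma|>3\delta$, then surely $|B_x|>\delta$, and $B_x$ has the sign of $\beta(x)-\gamma$. At such points
$$(1+|\theta|/\sigma)\,|G(B_x)-H(\beta(x)-\gamma)|+\sigma|G'(B_x)|\le\iota,$$
and the same holds for $B_i$. The remaining points have probability at most $n^{-\kappa}$. By Lemma 1(a) and (c), the variances of $S_2$ and of $n^{-1/2}\sum_ia_i\varepsilon_i\{G(B_i)-H(\beta(X_i)-\gamma)\}$ are at most $\iota$. This proves (iii). ■

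**Theorem 2**

Proof. **Step 1 ($\hat V_W$).** By (4) and Step 4 above, w.o.p.
$$\xi_i=c\gamma+\phi(X_i)+\hat A_i\varepsilon_i+O(n^{-\kappa}).$$
Each row and column of $(\Omega_{ij})$ has $O(k)$ nonzero entries, each at most $\Lambda\sigma$ in modulus. Replace $\hat\varepsilon_i$ by $\varepsilon_i$ and $\hat B_i$ by $B_i$. By Lemmas 3 and 4, with probability tending to one this changes (2) by at most
$$\iota+\frac\Lambda n\sum_i1\{\hat\beta_{-i}(X_i)\in I'\}=o_p(1).$$
The resulting averages are sums of local terms of size at most $\Lambda/m$ w.o.p. By Lemma 1(c), they are within $o_p(1)$ of their means. In the mean of the double sum, $\varepsilon_i^2\varepsilon_j^2$ may be replaced by $v_iv_j$, because one error moves $\sigma G'$ by at most $\Lambda\sigma$. By (16), $\hat V_W=V_W+o_p(1)$.

**Step 2 (the function $\mathcal C$).** Let $(Z,Z')$ be Gaussian with covariance $S$. Write
$$\frac{e^{S\tau\tau'}-1}{\tau\tau'}=\int_0^Se^{u\tau\tau'}\,du.$$
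Multiplying the characteristic function of $(Z,Z')$ by $e^{u\tau\tau'}$ changes the covariance to $S-u$ and leaves the marginals fixed. Let $E^{(u)}$ denote expectation under covariance $u$. Then
$$E\,\mathcal C(Z,Z';S)=\int_0^SE^{(u)}\{G_M'(Z)G_M'(Z')\}\,du=\mathrm{Cov}\{G_M(Z),G_M(Z')\}. \tag{18}$$
The second equality is Price's (1958) identity $\partial_uE^{(u)}\{G_M(Z)G_M(Z')\}=E^{(u)}\{G_M'(Z)G_M'(Z')\}$.

For $|S|\lesssim\sigma^2$, the factor $e^{u\tau\tau'}$ is at most $e^{CM^2}=(\log n)^C$ on the range of integration. Integration by parts gives, for every $j$,
$$|\mathcal C(b,b';S)|\le C_j(\log n)^C(1+|b|/\sigma)^{-j}(1+|b'|/\sigma)^{-j}, \tag{19}$$
with $C$ independent of $j$. The same bound holds for derivatives up to order three in $(b/\sigma,b'/\sigma,S/\sigma^2)$. Also $\mathcal C(b,b';0)=0$, so below only pairs with $|x-x'|\le2\omega$ matter.

**Step 3 (an infeasible correction).** Define
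$$\Delta:=2\int\theta G'(B_x)\sum_lw_l(x)\varepsilon_l^2A_l\,dF+n\iint\theta(x)\theta(x')\,\mathcal C(B_x,B_{x'};\Sigma(x,x'))\,dF\,dF.$$
By (5) and (19), this is a sum of local terms of size at most $\Lambda/m$ w.o.p. Truncate them at that level. Lemma 1(c) then gives $\Delta=E\Delta+o_p(1)$.

By (17), the first part has mean $2\,\mathrm{Cov}(S_1,S_2)+o(1)$. For the second part, apply Lindeberg's method to both sides of (18), using (5) and (19). On good designs,
$$\theta(x)\theta(x')\Big[E\{\mathcal C(B_x,B_{x'};\Sigma(x,x'))|\mathcal D\}-\mathrm{Cov}\{G_M(B_x),G_M(B_{x'})|\mathcal D\}\Big]=O(\Lambda\sigma^3).$$
The second part thus has mean $E\,\mathrm{Var}\{\sqrt n\int\theta G_M(B_x)\,dF\,|\,\mathcal D\}+o(1)$. By Lemmas 1(c) and 5 and by (12), this equals $\mathrm{Var}\,S_2+O(M^{-1/2})$. Hence $\Delta=V_\rho-V_W+o_p(1)$.

**Step 4 (the feasible correction).** Condition on the observations that are not held out, and replace $\tilde\lambda$ in (3) by a fixed $\lambda$ within $\sigma\log n$ of $\tilde\gamma$. The last two terms of (3) then have mean
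$$\tilde\Delta(\lambda):=2\int(\beta-\lambda)\tilde\Psi\,dF+n\iint(\beta(x)-\lambda)(\beta(x')-\lambda)\tilde C(x,x')\,dF\,dF.$$
By (19), w.o.p. the first projection of the U-statistic kernel is at most $\Lambda/\sigma$, and the kernel has second moment at most $\Lambda n^2/m$. So the variance is at most
$$\Lambda\{k/n_2+n^2/(mn_2^2)\}\le\Lambda m^{-1/2}.$$
The statistic and its mean are quadratic in $\lambda$. Interpolating from the three values $\tilde\gamma$ and $\tilde\gamma\pm\sigma\log n$ gives $\hat V_\rho-\hat V_W=\tilde\Delta(\tilde\lambda)+o_p(1)$.

The held-out fraction is $O(m^{-1/4})$. By Bernstein's inequality, w.o.p. each window loses at most $kn^{-\kappa}$ points and, uniformly in $x$, $x'$ and the retained $l$,
$$\frac{|\tilde\beta(x)-\hat\beta(x)|}\sigma+k|\tilde w_l(x)-w_l(x)|+\frac{|\sum_l\tilde w_l(x)\tilde w_l(x')\tilde\varepsilon_l^2-\Sigma(x,x')|}{\sigma^2}\le n^{-\kappa}. \tag{20}$$
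Apply Lemma 4 to the reduced sample. By (20) and Lemma 2(a), the endpoints $t$ of its interval satisfy $\nu(t,\infty)=c+O(n^{-\kappa})$. So with probability tending to one, $\tilde\gamma$ lies in a nonrandom interval $\tilde I\ni\gamma_n$ with $\nu(\tilde I)\le n^{-\kappa}$. Apply Lemma 3 to $\tilde I$.

In case (i), $|\tilde\gamma-\gamma_n|\le\sigma n^{-\kappa}$. The conditional variances of $\tilde g$ and $\sigma\tilde f$ are at most $\Lambda k/n_2\le n^{-\kappa}$. By (20), Lemma 1(c) and (7),
$$\tilde g=\bar g+O_p(n^{-\kappa}),\qquad\sigma\tilde f=\sigma\bar f+O_p(n^{-\kappa}).$$
Since $R=n^{o(1)}$ and Lemma 5 makes the clipping harmless, $\tilde\lambda-\lambda_n=O_p(\sigma n^{-\kappa})$. Then (5), (19) and (20) give $\tilde\Delta(\tilde\lambda)-\Delta=o_p(1)$.

In case (ii), the decay of $G'$ and (19) bound both $|\Delta|$ and $|\tilde\Delta(\tilde\lambda)|$ by
$$\iota+\Lambda F\{x:\hat\beta(x)\in\tilde I^+\text{ or }\tilde\beta(x)\in\tilde I^+\}.$$
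This is $o_p(1)$ by Lemma 2(a) and (20).

In both cases $\hat V_\rho=V_\rho+o_p(1)$. Coverage now follows from Theorem 1(i) and (ii). ■

**Proposition 1**

Proof. Let $q^0$ be the first-best rule. Both rules treat a share $c$, so
$$\rho-W_n=\int|\beta-\gamma|\,|q^0-\hat q|\,dF\le2\delta\,F(|\beta-\gamma|\le2\delta).$$
This gives the upper bound in (a). By (11) and $\bar N(\gamma_n)=c+O(n^{-2})$,
$$\rho-\rho_n=\int|\beta-\gamma|\,|q^0-\Pr(B_x>0)|\,dF+o(n^{-1/2}).$$
Suppose $\gamma_n\ge\gamma$; the other case is symmetric. On the set where $\kappa_0\sigma/2\le\beta(x)-\gamma\le\sigma$, we have $q^0=1$, and $\Pr(B_x\le0)\gtrsim1$ by Lemma 2(a). This set has probability $\gtrsim\sigma$ in case (a) and $\gtrsim1$ in case (b). Since $n^{-1/2}=o(\sigma)$, both lower bounds follow. ■
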